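# Competitive Attitude Planning for Aerial Vehicles with Convex Force Cones: Only Circular Cones Need No Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aerial vehicle with laterally bounded force must rotate whenever the force needed for position tracking leaves its feasible set. In this paper we ask how much of this rotation is due to not knowing the future forces. We consider vehicles whose feasible forces form a closed, pointed convex cone with nonempty interior, and we compare the total rotation commanded by a deterministic causal planner with the least rotation possible in hindsight. A finite competitive ratio exists if and only if the cone is circular. No smoothness of the cone is assumed, and a finite preview does not help. When the hindsight plan must keep an angular margin $\varepsilon$ from the boundary of the cone, we construct a planner with ratio $O(\varepsilon^{-1/2})$. This order is optimal whenever the cone is polyhedral. The results concern sampled attitude commands without torque limits, and the constants depend on the cone.

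## I. Introduction

Multirotors with tilted propellers can change the direction of their thrust without rotating, but only within limits. Franchi, Carli, Bicego and Ryll [1] modelled them as *laterally bounded force* (LBF) vehicles. At each step, their controller computes the force $f$ needed for position tracking and selects a desired attitude in the set $\mathcal R(f)$ of attitudes from which $f$ can be applied.

The set $\mathcal R(f)$ is typically three-dimensional, so the choice leaves much freedom. A vehicle carrying a camera or a tool may wish to use this freedom to rotate as little as possible. The best choice then depends on future forces, which contain feedback terms and are unknown. Can a causal planner rotate at most a constant times as much as a planner that knows them all?

We answer this question for deterministic planners and for all force sets that are closed, pointed convex cones with nonempty interior.

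1. Such a planner exists if and only if the cone is circular (Theorem 1).
2. If the hindsight plan must tolerate attitude errors of size $\varepsilon$, the ratio $O(\varepsilon^{-1/2})$ is achievable for every such cone (Theorem 2).
3. If the cone is polyhedral, the best ratio is $\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$ (Theorem 3).

The cause is yaw. For a circular cone, rotation about the axis does not affect feasibility. For any other cone, there is a curve of attitudes along which a force can exclude the planner's attitude while sparing almost all the others. On the other hand, yaw is locally the only direction in which $\mathcal R(f)$ fails to be convex, and this fixes the exponent $1/2$.

Section II gives the model, and Sec. III characterizes the cones with a finite ratio. Section IV constructs the planner, and Sec. V treats polyhedral cones. Section VI concludes. Two technical lemmas are proved in the Appendix.

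### A. Motivations and State of the Art

The planner of [1] minimizes an instantaneous distance from a reference attitude, and a regularization term is suggested there to make its output smooth. Invernizzi, Lovera and Zaccarian [2], [3] developed planners that produce differentiable commands under a circular cone constraint. Franchi and Bazzana [4] found the attitudes that minimize an allocation cost, with no charge for changing attitude. These works do not compare the commanded rotation with the hindsight optimum. Round force sets appear in [1], [3] as approximations, whereas fixed rotors produce polytopes [5], [6]. Our results show that the approximation changes the planning problem qualitatively.

Our problem asks the planner to chase the sets $\mathcal R(f)$ in $SO(3)$. Chasing *convex* sets was introduced by Friedman and Linial [7]. It has a finite ratio in every dimension [8], and indeed a ratio linear in the dimension [9], [10]. The circular half of Theorem 1 is a short consequence of [10]. The other results concern sets that are not convex even locally, and to our knowledge they are new.

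Several standard ideas enter the proofs. Comparing with a handicapped optimum goes back to [11], searching the state space in phases to [12], and averaging over many offline strategies to [13]. Lemma 2 uses the Finsler–Debreu penalty argument [14]. Lemma 4 is a one-dimensional variant of Jensen's lemma on semiconvex functions [15].

## II. Conic LBF Vehicles and Attitude Planners

Let $P\subset\mathbb R^2$ be compact and convex, with the origin in its interior. We take the lateral bounding set of [1] to be $\mathcal U_{xy}=u_3P$, so the feasible forces in the body frame are
$$\mathcal U_1=\{u\in\mathbb R^3: u_3\ge0,\ (u_1,u_2)\in u_3P\}.$$
Every closed, pointed convex cone with nonempty interior has this form in some frame, because its interior meets the interior of its dual cone.

Only directions matter, so forces will be unit vectors. Put
$$K=\mathcal U_1\cap S^2,\qquad K^*=\{a\in S^2: a\cdot n\ge0\ \text{ for all } n\in K\}.$$
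Then
$$e_3\cdot n>0\quad\text{and}\quad e_3\cdot a>0\qquad(n\in K,\ a\in K^*).\tag{1}$$

We write $\operatorname{dist}$ for angular distance on $S^2$, and $d(R,R')$ for the angle of the rotation $R^TR'$. The *depth* of $n\in S^2$ is $\operatorname{dist}(n,S^2\setminus K)$. The largest depth is the inradius $\rho\in(0,\pi/2)$. For $0\le\varepsilon\le\rho$ define
$$\mathcal R_\varepsilon(f)=\{R\in SO(3): a\cdot R^Tf\ge\sin\varepsilon\ \text{ for all } a\in K^*\}.$$
The set $\mathcal R_0(f)=\{R:f\in RK\}$ is the set $\mathcal R(f)$ of [1]. For $\varepsilon>0$, the condition $R\in\mathcal R_\varepsilon(f)$ says that $R^Tf$ has depth at least $\varepsilon$. Equivalently, $f$ remains feasible under every attitude error of size at most $\varepsilon$.

**Definition 1.** A *planner* starts from an attitude $R_0$. After reading $f_1,\dots,f_k$, it deterministically outputs $R_k\in\mathcal R(f_k)$. For a finite force sequence put
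$$W=\sum_k d(R_{k-1},R_k),\qquad \mathrm{OPT}_\varepsilon=\min_{Q_k\in\mathcal R_\varepsilon(f_k)}\ \sum_k d(Q_k,Q_{k+1}).$$
The *competitive ratio* $\chi(\varepsilon)$ is the infimum of the numbers $\chi\ge0$ for which some planner and some constant $B$ satisfy $W\le\chi\,\mathrm{OPT}_\varepsilon+B$ on all sequences.

The function $\chi$ is nonincreasing, and it does not depend on the choice of body frame. We use one result on online algorithms.

**Convex chasing** ([10, Theorem 1.1]). *There is a deterministic causal rule which, given $x_0\in\mathbb R^3$ and nonempty compact convex sets $S_1,S_2,\dots$, selects $x_k\in S_k$ so that $\sum|x_k-x_{k-1}|$ is at most $3$ times its least possible value starting from $x_0$.*

## III. Competitive Planning Requires a Circular Cone

In this section we may rotate the body frame so that $e_3$ is any chosen interior point of $K$, called the *pole*. Put $v(\phi)=(\cos\phi,\sin\phi,0)$ and $n(r,\phi)=\cos r\,e_3+\sin r\,v(\phi)$. By convexity,
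$$K=\{n(r,\phi):0\le r\le r_K(\phi)\}$$
for a Lipschitz function $r_K$ with values in $(0,\pi)$.

Let $Y(\theta)$ be the rotation by $\theta$ about $e_3$. For horizontal $b$, let $T(b)=\exp[e_3\times b]_\times$, which tilts $e_3$ towards $b$.

**Definition 2.** Fix $\varepsilon>0$, a curve $\gamma:[0,\ell]\to SO(3)$ and an open set $E\subset\mathbb R$. A force $f$ *cuts* the attitude $R=T(b)Y(\theta)$ if
$$\operatorname{dist}(f,RK)\ge\varepsilon,\qquad \gamma(t)\in\mathcal R_\varepsilon(f)\ \text{ whenever } t-\theta\notin E.\tag{2}$$

We write $|E|$ for Lebesgue measure.

**Lemma 1.** *Suppose that $K$ is not a spherical cap, and fix a pole. There are $M\ge1$ and $\ell_0,c_0>0$ with the following property. Let $0<\varepsilon\le\ell\le\ell_0$, let $\gamma$ be $2$-Lipschitz with $\gamma(0)=I$, and let $0<|E|\le\ell/2$. If every $T(b)Y(\theta)$ with $|b|,|\theta|\le M\ell$ can be cut, then $\chi(\varepsilon)\ge c_0\ell/|E|$.*

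*Proof.* We first extend the cuts to all attitudes, and then construct the force sequence.

The group $G=\{R:RK=K\}$ is closed and fixes the centroid of $K$. If it were infinite, $K$ would be rotationally symmetric and hence a cap. So $G$ is finite.

Let $h(R)$ be the supremum of the depths of the points outside $RK$. This is the one-sided Hausdorff distance between the complements of $RK$ and $K$, so
$$h(RR')\le h(R)+h(R'),\qquad h(R)\le d(R,I).$$
Thus $h$ is continuous. It is invariant under right multiplication by $G$. It vanishes only when $K\subset RK$, which by equality of areas means $R\in G$.

We claim that $h(R)\ge\mu\,d(R,G)$ for some $\mu\in(0,1]$. Otherwise there are rotations $R_j$, through angles $\delta_j\to0$ about convergent axes, with $h(R_j)/\delta_j\to0$. Subadditivity applied to $R_j^{\lfloor t/\delta_j\rfloor}$ shows that $h$ vanishes on all rotations about the limit axis. This contradicts the finiteness of $G$.

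Suppose that $d(R,G)\ge5\ell/\mu$. Choose $f\notin RK$ of depth greater than $4\ell$. Move it by at most $\varepsilon$ away from a hemisphere that contains $RK$ but not $f$, so that $\operatorname{dist}(f,RK)\ge\varepsilon$. Its depth still exceeds $3\ell$, so every $\gamma(t)$ lies in $\mathcal R_\varepsilon(f)$.

In a fixed small neighbourhood of $G$, each $R$ can be written uniquely as $T(b)Y(\theta)S$ with $S\in G$ and $|b|,|\theta|\le2d(R,G)$. Extend $R\mapsto\theta$ to a $\Lambda$-Lipschitz function $\vartheta:SO(3)\to\mathbb R$. Take $M=10/\mu$ and $\ell_0$ small. Then *every* $R$ has a force $f(R)$ that satisfies (2) with $\theta=\vartheta(R)$.

Given a planner, request $f_k=f(R_{k-1})$. Each step costs it at least $\varepsilon$, so $W\to\infty$. To bound the optimum, put $w=|E|$ and
$$F_p(y)=y-|(p+E)\cap(-\infty,y]|,\qquad y_s(p)=\min\{y:F_p(y)\ge s\}.$$
The function $F_p$ is continuous, nondecreasing, and locally constant on $p+E$. Hence $y_s(p)\in[s,s+w]$ and $y_s(p)\notin p+E$. Computing the area between two graphs in both directions gives
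$$\int_{\mathbb R}|y_s(p)-y_s(p')|\,ds=\int_{\mathbb R}|F_p(y)-F_{p'}(y)|\,dy=w|p-p'|.$$
For each $s\in[0,\ell-w]$, the attitude $Q_k^s=\gamma\big(y_s(\vartheta(R_{k-1}))\big)$ lies in $\mathcal R_\varepsilon(f_k)$. Averaging the total rotation of these sequences over $s$ yields
$$\mathrm{OPT}_\varepsilon\le\frac{2w\Lambda}{\ell-w}\,W\le\frac{4w\Lambda}{\ell}\,W.$$
The lemma follows with $c_0=1/(4\Lambda)$. ∎

There are two ways to produce cuts. For the first, take as pole the centre of a largest inscribed cap, and call the boundary of this cap the *incircle*. Its *contact set* is the closed set
$$\mathcal C=\{\phi:r_K(\phi)=\rho\}.$$
The origin lies in the convex hull of $\{v(\phi):\phi\in\mathcal C\}$, since otherwise the cap could be moved and enlarged. At each contact, the tangent to the incircle is the only great circle supporting $K$.

**Proposition 1.** *Suppose that $K$ is not a cap. There are $c_1,c_2>0$ such that the following holds. Let $N_\varepsilon$ be the open $c_1\sqrt\varepsilon$-neighbourhood of $\{\phi:r_K(\phi)\le\rho+2\varepsilon\}$. If $\varepsilon>0$ and $|N_\varepsilon|$ are small enough, then $\chi(\varepsilon)\ge c_2/|N_\varepsilon|$.*

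*Proof.* Choose at most three $\phi_i\in\mathcal C$ and convex weights with $\sum\lambda_iv(\phi_i)=0$. The normals $a_i=\sin\rho\,e_3-\cos\rho\,v(\phi_i)$ lie in $K^*$, and $\sum\lambda_ia_i=\sin\rho\,e_3$. Fix a small $\ell$, independent of $\varepsilon$, and let $\gamma(t)=Y(t)$.

Let $R=T(b)Y(\theta)$ with $|b|,|\theta|\le M\ell$. Since $\sum\lambda_i\,e_3\cdot Ra_i=\sin\rho\cos|b|$, some $i$ satisfies
$$Ra_i=\sin\rho'\,e_3-\cos\rho'\,v(\phi'),\qquad \sin\rho'\le\sin\rho\cos|b|.$$
Here $\rho'=\rho+O(|b|)$ and $\phi'=\phi_i+\theta+O(|b|)$. Take $f=n(\rho'+\varepsilon,\phi')$. Then $f\cdot Ra_i=-\sin\varepsilon$, so $\operatorname{dist}(f,RK)\ge\varepsilon$.

If $\rho'\le\rho-2\varepsilon$, every $Y(t)$ lies in $\mathcal R_\varepsilon(f)$. Otherwise $|b|=O(\sqrt\varepsilon)$. In that case, suppose $Y(t)\notin\mathcal R_\varepsilon(f)$. Then some point outside $K$ lies within $\varepsilon$ of $n(\rho'+\varepsilon,\phi'-t)$. Its polar angle is at most $\rho+2\varepsilon$, and its azimuth is $\phi_i+\theta-t+O(\sqrt\varepsilon)$. Hence $\phi_i-(t-\theta)\in N_\varepsilon$ for a suitable $c_1$.

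Thus $f$ cuts $R$ for
$$E=\{x\in(-\pi,\pi):\phi_i-x\in N_\varepsilon\text{ for some }i\}.$$
Since $|E|\le3|N_\varepsilon|$, Lemma 1 applies. ∎

When $\mathcal C$ has positive measure, this bound does not diverge, and we need a different pole.

**Definition 3.** A pole is a *pinch centre* if there are three azimuths $\phi_i$ such that
$$r_K(\phi_i+\tau)=r_i+\tfrac12q_i\tau^2+o(\tau^2),\qquad q_i\ne0,\tag{3}$$
the vectors $v(\phi_i)$ span the horizontal plane, and some positive weights with sum $1$ satisfy
$$\sum\lambda_iv(\phi_i)=0,\qquad \bar q:=\sum\lambda_iq_i>0.$$

**Proposition 2.** *If $K$ is not a cap and has a pinch centre, then $\chi(\varepsilon)\to\infty$ as $\varepsilon\to0$.*

*Proof.* Write $v_i=v(\phi_i)$. Since $\sum\lambda_i(\bar q-q_i)=0$, there is a horizontal vector $z$ with $z\cdot v_i=\bar q-q_i$ for all $i$. Put $\gamma(t)=T(t^2z/2)Y(t)$ on $[0,\ell]$. Fix $N\ge4$, put $w=\ell/N$, and consider $\ell\to0$. The curve $\gamma$ is then $2$-Lipschitz.

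If $R^Tf=n(r,\phi)$, let $\sigma(R,f)=r_K(\phi)-r$. Take $R=T(b)Y(\theta)$ and $f=n(r_i+\zeta,\phi_i+\tau)$, with $b,\theta,\zeta,\tau$ all $O(\ell)$. Then
$$r=r_i+\zeta-b\cdot v_i+O(\ell|b|),\qquad \phi=\phi_i+\tau-\theta+O(|b|).$$
By (3), uniformly in these variables,
$$\sigma(R,f)=\tfrac12q_i(\tau-\theta)^2+b\cdot v_i-\zeta+O(\ell|b|)+o(\ell^2).\tag{4}$$

Given $|b|,|\theta|\le M\ell$, write $b=\theta^2z/2+b'$. The $v_i$ positively span the plane, so some $i$ has $b'\cdot v_i\le-c|b'|$, with $c>0$ fixed. For this $i$ choose $\tau=\bar q\theta/q_i$. Then
$$p(t):=\tfrac12q_i(\tau-t)^2+\tfrac12t^2\,z\cdot v_i=p(\theta)+\tfrac12\bar q(t-\theta)^2.$$
Choose $\zeta=p(\theta)+\bar qw^2/4$. For small $\ell$, the term $-c|b'|$ absorbs the error $O(\ell|b'|)$ in (4), and we obtain
$$\sigma(R,f)\le-\bar qw^2/8,\qquad \sigma(\gamma(t),f)\ge\bar qw^2/8\quad\text{for }|t-\theta|\ge w.$$
Fix such an $\ell$. Since $r_K$ is Lipschitz, these inequalities give (2) with $E=(-w,w)$ for all small $\varepsilon$, uniformly in $R$. Lemma 1 gives $\chi(\varepsilon)\ge c_0N/2$, and $N$ was arbitrary. ∎

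**Theorem 1.** *Let $\mathcal U_1$ be a cone as in Sec. II. If it is circular with half-angle $\alpha$, then $\chi(0)\le3\pi/(2\cos\alpha)$. Otherwise $\chi(\varepsilon)\to\infty$ as $\varepsilon\to0$, and in particular $\chi(0)=\infty$.*

*Proof.* Suppose first that the cone is circular, with axis $e$. Apply convex chasing to
$$S_k=\{x:|x|\le1,\ x\cdot f_k\ge\cos\alpha\},\qquad x_0=R_0e.$$
The axes $Q_ke$ of any feasible attitude sequence lie in these sets, so $\sum|x_k-x_{k-1}|\le3(\mathrm{OPT}_0+2)$.

Obtain $R_k$ from $R_{k-1}$ by a shortest rotation that makes $R_ke=x_k/|x_k|$. Then $R_k\in\mathcal R(f_k)$. All $x_k$ have norm at least $\cos\alpha$, so the angle $\delta_k$ of this rotation satisfies
$$|x_k-x_{k-1}|\ge2\cos\alpha\,\sin(\delta_k/2)\ge(2/\pi)\,\delta_k\cos\alpha.$$
This proves the bound.

Suppose now that $K$ is not a cap. If $|\mathcal C|=0$, the sets $N_\varepsilon$ decrease to $\mathcal C$, so $|N_\varepsilon|\to0$ and Proposition 1 applies. If $|\mathcal C|>0$, Lemma 5 in the Appendix provides a pinch centre, and Proposition 2 applies. ∎

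**Remark 1** (Preview and slow forces). The lower bounds remain true if the planner sees a fixed number $H$ of future samples and consecutive forces must be arbitrarily close. In Lemma 1, replace each request $f_k$ by a finely sampled arc from $e_3$ to $f_k$, then $H+1$ copies of $f_k$, then the arc back. Let $R_k$ be the output at the first copy, which cannot depend on $f_{k+1}$. For small $\ell_0$, each $Q_k^s$ has margin $\varepsilon$ at both $e_3$ and $f_k$. By convexity it has that margin along the arc, so the bound on $\mathrm{OPT}_\varepsilon$ is unchanged.

**Remark 2** (Bounded thrust). The lower bounds use forces of a single magnitude. They therefore apply to any force set that agrees with such a cone on one sphere centred at the origin.

## IV. A Planner for Every Convex Cone

We return to a body frame in which (1) holds. Around any attitude $R_*$ we use the chart
$$R(\xi)=R_*\exp[\xi]_\times,\qquad \xi\in\mathbb B=\{|\xi|\le\eta\}.$$
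It is $1$-Lipschitz, and for small $\eta$ its inverse is $2$-Lipschitz. The next lemma confines all nonconvexity to the yaw coordinate $\xi_3$.

**Lemma 2.** *There are $\eta,\nu,A>0$, depending only on $K$, such that for all $R_*$ and $f$ there is a continuous function $\Phi_f:\mathbb B\to\mathbb R$ with the following properties.*

1. *If $\Phi_f(\xi)\ge0$, then $R(\xi)\in\mathcal R(f)$.*
2. *If $R(\xi)\in\mathcal R_\varepsilon(f)$, then $\Phi_f(\xi)\ge\varepsilon/4$.*
3. *The function $\Phi_f(\xi)+\nu|\xi|^2-A\xi_3^2$ is concave.*

*Proof.* Let $g_{a,n}(\xi)=a\cdot\exp(-[\xi]_\times)n$, and consider the compact set
$$Z=\{(a,n)\in K^*\times K:a\cdot n=0\}.$$
For $(a,n)\in Z$, the Hessian of $g_{a,n}-Ag_{a,n}^2-A\xi_3^2$ at $\xi=0$ is the quadratic form
$$x\mapsto(a\cdot x)(n\cdot x)-2A\big((n\times a)\cdot x\big)^2-2Ax_3^2.\tag{5}$$
Suppose that $x\neq0$ and both squares vanish. Then $x=\lambda a+\lambda'n$ with $\lambda\,e_3\cdot a+\lambda'\,e_3\cdot n=0$. By (1), the first term $\lambda\lambda'$ is negative.

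By compactness, there are $A$ and $\nu\in(0,1]$ such that (5) is at most $-4\nu|x|^2$ throughout $Z$. By continuity, the Hessian is at most $-2\nu|x|^2$ when $\xi$ is small and $(a,n)$ is near $Z$. For small $\eta$ this covers all $\xi\in\mathbb B$ and all pairs with
$$a\in K^*,\qquad \operatorname{dist}(n,K)\le\eta,\qquad |a\cdot n|\le\eta.\tag{6}$$
We also require $\eta\le\min\{1,1/(4A)\}$.

Put $n=R_*^Tf$. If $\operatorname{dist}(n,K)>\eta$, no attitude in the chart is feasible, and we set $\Phi_f=-1-\nu|\xi|^2$. Otherwise let $\Phi_f$ be the minimum of $2-\nu|\xi|^2$ and of all the functions $g_{a,n}(1-Ag_{a,n})$ with $a$ satisfying (6).

A minimum of concave functions is concave, which gives property 3. For $a$ satisfying (6), we have $|g_{a,n}|\le2\eta$ on $\mathbb B$, so $1-Ag_{a,n}\ge1/2$. Every other $a\in K^*$ has $a\cdot n>\eta$, so $g_{a,n}>0$ on $\mathbb B$. Properties 1 and 2 follow, using $\sin\varepsilon\ge\varepsilon/2$. ∎

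The planner is built from subroutines. Each starts at a request that has been read but not served, and returns at such a request. Its *stretch* is the interval of steps between these two, with both ends included. Consecutive stretches therefore share one endpoint.

A *plan* on a stretch is a sequence of points $\xi^i\in\mathbb B$, one for each step. Its *length* is $\sum|\xi^{i+1}-\xi^i|$, and its *slack* is $\min_i\Phi_{f_i}(\xi^i)$.

The basic subroutine is $\mathrm{Test}(z,\beta)$. It uses the sets
$$S_i=\{\xi\in\mathbb B:|\xi-z|\le3\beta,\ \Phi_{f_i}(\xi)\ge A(\xi_3-z_3)^2\}.$$
By Lemma 2, these are compact and convex, and they consist of feasible attitudes. At each request, the test checks whether some plan of length at most $\beta$ has $\xi^i\in S_i$ throughout its stretch so far. If so, it serves the request by convex chasing started at $z$. If not, it returns.

A test travels at most $3(3\beta+\beta)=12\beta$ and stays within $3\beta$ of $z$. When it returns, it certifies the following.

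**(T)** On its stretch, every plan of length at most $\beta$ that stays within $3\beta$ of $z$ has slack less than $9A\beta^2$.

We must reach the scale $\beta\approx\sqrt\varepsilon$, at which $\mathbb B$ contains about $\beta^{-3}$ cells. Algorithm 1 uses the coarser certificates to test only $O(1/\beta)$ cells in each call.

> **Algorithm 1:** $\mathrm{Clear}(X,\beta)$, for $X\subset\mathbb B$
>
> 1. Choose a maximal $\beta$-separated subset of $X$. Run $\mathrm{Test}(z,\beta)$ at each of its points, in order of increasing $z_3$.
> 2. If $36A\beta^2\le\varepsilon$, return.
> 3. Consider the plans on the stretch of step 1 that stay in $X$ and have length at most $\beta$ and nonnegative slack. Let $X'$ be the set of points of $\mathbb B$ within $\beta$ of the last point of such a plan.
> 4. Run $\mathrm{Clear}(X',\beta/2)$ twice, and return.

For a constant $L$, call a set *$\beta$-thin* if any two of its points satisfy
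$$|x-x'|\le L(|x_3-x_3'|+\beta).$$

**Lemma 3.** *There is $L\ge2$, depending only on $A/\nu$, such that:*

*(a) the set $X'$ in step 3 is always $(\beta/2)$-thin;*

*(b) when $\mathrm{Clear}(X,\beta)$ returns, no plan on its stretch stays in $X$ with length at most $\beta$ and slack at least $\varepsilon/4$.*

*Proof.* (a) Take two plans $\xi^i$ and $\xi^i+\Delta^i$ as in step 3, and let $k$ be their last step. Put $D=|\Delta^k|+2\beta$ and $t=\beta/D\le1/2$. At every step,
$$|\Delta^i|\le D\le|\Delta^i|+4\beta.$$
The plan $\xi^i+t\Delta^i$ is a convex combination of the two, so its length is at most $\beta$. It stays within $2\beta$ of $\xi^k\in X$, and hence within $3\beta$ of one of the tested points. By (T) and property 3 of Lemma 2, some step $i$ satisfies
$$9A\beta^2>\Phi_{f_i}(\xi^i+t\Delta^i)\ge t(1-t)\big(\nu|\Delta^i|^2-A(\Delta^i_3)^2\big).$$
Therefore
$$\nu|\Delta^i|^2\le A(\Delta^i_3)^2+18A\beta(|\Delta^i|+4\beta).$$
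This gives $|\Delta^i|\le L_0(|\Delta^i_3|+\beta)$, with $L_0$ depending only on $A/\nu$.

Points $x,x'\in X'$ arising from these two plans lie within $2\beta$ of $\xi^i$ and $\xi^i+\Delta^i$, respectively. Hence
$$|x-x'|\le4\beta+L_0(|x_3-x_3'|+5\beta),$$
and we may take $L=10L_0+8$.

(b) We use induction from the finest scale. Suppose that such a plan exists. If the call returns at step 2, the plan stays within $2\beta$ of a tested point and has slack at least $9A\beta^2$. This contradicts (T).

Otherwise, its restriction to the stretch of step 1 is one of the plans considered in step 3. It therefore stays in $X'$ from then on. On one of the two recursive stretches its length is at most $\beta/2$, which contradicts the induction hypothesis. ∎

**Theorem 2.** *For every cone as in Sec. II there is a constant $C$ such that, for each $0<\varepsilon\le\rho$, some planner satisfies*
$$W\le C\varepsilon^{-1/2}(\mathrm{OPT}_\varepsilon+1)$$
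*on every force sequence. In particular, $\chi(\varepsilon)\le C\varepsilon^{-1/2}$.*

*Proof.* Fix finitely many charts whose centres form an $\eta/2$-net of $SO(3)$. A *round* runs $\mathrm{Clear}(\mathbb B,\eta)$ in each chart in turn. The planner repeats rounds indefinitely. We first count the rounds and then bound the cost of each.

Consider attitudes $Q_i\in\mathcal R_\varepsilon(f_i)$ on the stretch of a completed round. If their total rotation were at most $\eta/2$, they would all lie in one chart. There they would form a plan of length at most $\eta$ and slack at least $\varepsilon/4$, contrary to Lemma 3(b). So at most $2\,\mathrm{OPT}_\varepsilon/\eta$ rounds are completed.

Since $\mathcal R_\varepsilon(f)\ne\emptyset$, the same argument shows that a round cannot start and end at the same request. A round has finitely many tests, so every request is served.

The ball $\mathbb B$ is $\eta$-thin. By Lemma 3(a), every call $\mathrm{Clear}(X,\beta)$ therefore has a $\beta$-thin argument. The part of $X$ in a horizontal slab of height $\beta$ has diameter at most $2L\beta$, so it contains $O(1)$ tested points. Thus step 1 has $N=O(1/\beta)$ tests.

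Visiting their centres in order costs at most $L(2\eta+N\beta)=O(1)$. The tests, together with returns to their centres, cost at most $15\beta N=O(1)$. Reaching the first centre costs at most $\pi$. By the triangle inequality, the outputs during step 1 rotate by $O(1)$ in total.

The recursion is binary and halves $\beta$ until $36A\beta^2\le\varepsilon$. A round thus makes $O(\varepsilon^{-1/2})$ calls, and it costs $O(\varepsilon^{-1/2})$ whether or not it is completed. Multiplying by the number of rounds proves the theorem. ∎

## V. The Exact Order for an Important Case

Suppose that the rotors are fixed, their thrusts are nonnegative, and upper thrust limits are ignored. The forces available at zero moment then form a polyhedral cone. For polyhedral cones in our class, the order in Theorem 2 cannot be improved.

**Theorem 3.** *If $P$ is a convex polygon with the origin in its interior, there are $c,C>0$ such that*
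$$c\,\varepsilon^{-1/2}\le\chi(\varepsilon)\le C\,\varepsilon^{-1/2}$$
*for all sufficiently small $\varepsilon>0$.*

*Proof.* The upper bound is Theorem 2. The incircle touches $\partial K$ at finitely many points, each in the interior of an edge. Near a contact azimuth $\phi_i$,
$$\tan r_K(\phi)=\frac{\tan\rho}{\cos(\phi-\phi_i)},$$
so $r_K-\rho$ grows quadratically. Away from the contacts, $r_K-\rho$ is bounded below by a positive constant. Hence $|N_\varepsilon|=O(\sqrt\varepsilon)$, and Proposition 1 gives the lower bound. ∎

## VI. Conclusions

Among closed, pointed convex force cones with nonempty interior, only the circular ones admit a deterministic planner that is competitive in total rotation. A margin $\varepsilon$ on the hindsight plan restores a ratio $O(\varepsilon^{-1/2})$ for all of them, and this order is exact in the polyhedral case.

These are worst-case statements about commanded attitudes. We have not addressed torque limits, efficient computation of Algorithm 1, or experiments. Randomized planners and force sets that are not cones remain to be studied.

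## VII. Appendix

**Lemma 4.** *Let $u\ge0$ be continuous on $[-\delta,\delta]$, with $u(y)-\Lambda y^2/2$ concave for some $\Lambda>0$. Suppose that $u(0)=0$ and $u>0$ on $(0,\delta]$. For $s>0$, let $y(s)$ be the least minimizer of $u(y)-sy$. Then $0\le y(s)\to0$ as $s\to0$. For almost every small $s$ there is $\kappa(s)>0$ with*
$$u(y(s)+\tau)=u(y(s))+s\tau+\tfrac12\kappa(s)\tau^2+o(\tau^2),$$
*and $1/\kappa$ is integrable near $0$.*

*Proof.* Comparison with $y=0$ gives $y(s)\ge0$ and $u(y(s))\le s\delta$, so $y(s)\to0$. For small $s$ the minimizer is interior. There the semiconcave function $u$ is touched from below by a line, so it is differentiable and $u'(y(s))=s$.

The function $y(\cdot)$ is nondecreasing, and semiconcavity gives $s'-s\le\Lambda(y(s')-y(s))$ for $s<s'$. Preimages of null sets under $y(\cdot)$ are therefore null.

The right derivative of $u$ is a monotone function plus a linear one, so it is differentiable almost everywhere. Hence, for almost every small $s$, it has a derivative $\kappa(s)$ at $y(s)$, and $y'(s)$ exists. Integration gives the expansion, and the chain rule gives $\kappa(s)y'(s)=1$. Finally, $\int y'\le\delta$. ∎

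**Lemma 5.** *If $K$ is not a cap and $|\mathcal C|>0$, then $K$ has a pinch centre.*

*Proof.* Let $e_3$ be the centre of the incircle, and regard $\mathcal C$ as a set of horizontal unit vectors. It is closed and is not the whole circle. The arcs of its complement, called *gaps*, have length at most $\pi$, because the origin lies in the convex hull of $\mathcal C$.

*Step 1: choice of directions.* We choose a direction $v$, a density point $v_0\in\{v,-v\}$ of $\mathcal C$, and two gap endpoints $v_1,v_2$.

- Suppose that some density point $v_0$ has $-v_0\notin\mathcal C$. Put $v=-v_0$, and let $v_1,v_2$ be the ends of the gap containing $v$.
- Otherwise $\mathcal C$ and $-\mathcal C$ agree up to a null set. Let $v=v_0$ be a density point, so that $-v$ is one too. Choose $z\notin\mathcal C\cup(-\mathcal C)$. Walk from $z$ and from $-z$ towards $-v$ along the shorter arcs, and let $v_1,v_2$ be the first points of $\mathcal C$ met. By density, both are met before $-v$.

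In both cases $v_1,v_2\ne\pm v$, and each borders a gap on its side nearer to $v$. The origin is interior to the triangle $v_0v_1v_2$, with one exception. In the first case the gap may have length $\pi$, and then $v_2=-v_1$.

Put $g_i=\cos\rho\,e_3+\sin\rho\,v_i$. We show that
$$o_s=\frac{e_3+sv}{\sqrt{1+s^2}}$$
is a pinch centre for some small $s>0$.

*Step 2: the contact $n_0=g_0$.* Gaps that come within $\tau$ of the density point $v_0$ have length $o(\tau)$. Over a short gap of length $\delta$, the tangents at its ends give $r_K\le\rho+O(\delta^2)$. So $\partial K$ agrees with the incircle up to $o(\tau^2)$ at $g_0$.

Put $\omega=\arctan s$. Differentiating the spherical cosine law twice for the incircle shows that (3) holds about the pole $o_s$, with
$$q_0=\pm\frac{\sin(\rho\mp\omega)\sin\omega}{\sin\rho}\qquad\text{for }v_0=\pm v.$$
Thus $q_0\ne0$ and $q_0=O(s)$.

*Step 3: the other two contacts.* Let $i\in\{1,2\}$. Since $v_i\ne\pm v$, the functions $y=(n-g_i)\cdot v$ and $\cos\rho-n\cdot e_3$ are smooth coordinates on $S^2$ near $g_i$. In these coordinates, $K$ is the region below the graph of a function $u_i(y)\ge0$ with $u_i(0)=0$.

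By Step 1, $u_i(y)>0$ for small $y>0$. Moreover $u_i$ is the infimum of the graphs of the nearby supporting great circles. These have uniformly bounded second derivatives, so $u_i$ is semiconcave. Lemma 4 therefore gives $y_i(s)$ and $\kappa_i(s)$. Let $n_i$ be the boundary point with coordinate $y_i(s)$.

Along the boundary,
$$\sqrt{1+s^2}\;n\cdot o_s=\text{const}-(u_i(y)-sy).$$
So, for almost every small $s$, the distance from $o_s$ has a nondegenerate local minimum at $n_i$. At that point, the derivative with respect to $y$ of the azimuth about $o_s$ is bounded away from $0$ and $\infty$ in absolute value, uniformly in $s$. Hence (3) holds about $o_s$, with $q_i\ge c\,\kappa_i(s)>0$ for a fixed $c>0$.

*Step 4: the weights.* For $i=0,1,2$, let $a_i\in K^*$ be the normal at $n_i$. Let $r_i=\operatorname{dist}(o_s,n_i)$, and let $w_i\perp o_s$ be the unit direction of $n_i$ seen from $o_s$. By (3),
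$$a_i=\sin r_i\,o_s-\cos r_i\,w_i.$$
As $s\to0$, the $a_i$ tend to the linearly independent vectors $\sin\rho\,e_3-\cos\rho\,v_i$. So the $w_i$ span $o_s^\perp$, and we can write $o_s=\sum\mu_ia_i$. This gives
$$\sum\mu_i\cos r_i\,w_i=0.$$
The numbers $\mu_i\sin\rho$ tend to the barycentric coordinates of the origin in the triangle $v_0v_1v_2$. Thus $\mu_1$ and $\mu_2$ have positive limits. So does $\mu_0$, unless $v_2=-v_1$.

In that exceptional case we check directly that $\mu_0>0$. Let $m$ be the midpoint direction of the gap, so that $m\perp v_1$ and $m\cdot v>0$. We claim that $a_i\cdot m\le0$ for $i=1,2$.

If $n_i=g_i$, then $a_i\cdot m=0$. Otherwise $y_i(s)>0$, and so $n_i\cdot m>0$. The normals at $g_1$ and $g_2$ are orthogonal to $m$. The vector $n'=n_i-(n_i\cdot m)m$ therefore satisfies both tangent inequalities, which makes it a nonnegative combination of $g_1$ and $g_2$. Hence $a_i\cdot n'\ge0$, and
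$$0=a_i\cdot n_i\ge(n_i\cdot m)(a_i\cdot m).$$
This proves the claim. It follows that $\mu_0\,a_0\cdot m\ge o_s\cdot m>0$. Since $a_0\cdot m=\cos\rho\,(v\cdot m)>0$, we get $\mu_0>0$.

In all cases, the normalized weights $\lambda_i\propto\mu_i\cos r_i$ are positive, and $\lambda_1$ is bounded away from $0$. By Steps 2 and 3,
$$\bar q\ge c'\kappa_1(s)-O(s)$$
for almost every small $s$, with $c'>0$ fixed. Near $0$, the function $1/\kappa_1$ is integrable and $1/s$ is not. So $\kappa_1(s)/s$ is essentially unbounded on every interval $(0,s_0)$, and some admissible $s$ gives $\bar q>0$. ∎
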